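\documentclass{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\w{\widehat}
\def\cC{{\cal C}}
\def\cS{{\cal S}}
\def\cL{{\cal L}}
\renewcommand{\P}{\mathbb P}
\def\cqfd{\hfill$\blacksquare$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\title{Crossings and minimax rates for comparing\\ two contaminated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of size $n$, possibly paired, are observed with additive noises, and we test whether the latent distributions coincide. Under Gaussian noises, the $L^2$ separation rate over Sobolev densities of smoothness $s$ is logarithmic. We show that only densities which cross many times in a short interval are this hard to separate. If the densities cross at most $k$ times, one test without tuning parameters attains the rate $n^{-s/(2s+2k+1)}$ for every pair of known noises. If the characteristic functions of the noises do not vanish, it is enough to have at most $k$ crossings in each interval of a fixed length. For Gaussian noises we obtain the minimax rate uniformly in $k$: it is $(\sqrt k\,n^{1/(2s+2k+1)})^{-s}$ for $k\le\log n$ and $(\log n)^{-s/2}$ beyond. For ordinary smooth noises of order $\beta>1/2$ and for $s>1/2$, we find three regimes, leaving two transition ranges open. The main tool is a Tur\'an type inequality for signed measures with locally few sign changes. Finally, when moments are bounded and the crossings lie in a bounded interval, Pommeret's statistic attains the rate for fixed $k$ from only $k$ moments of the noises, and $k-1$ moments do not suffice.
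\end{abstract}

\textbf{Keywords} contaminated data; two sample test; separation rate; sign changes; Tur\'an inequality

\section{Introduction}

We observe $n$ independent copies of a pair $(X,U)$ with
\begin{equation}\label{model}
X=Y+Z,\qquad U=V+W,
\end{equation}
where $(Y,V)$, $Z$ and $W$ are independent. The variables $Y$ and $V$ may be dependent, and the noises $Z$ and $W$ may have different distributions. The problem is to test
$$
H_0:\cL_Y=\cL_V\qquad\mbox{against}\qquad H_1:\cL_Y\ne\cL_V .
$$
Pommeret (2011) proposed a data driven test which uses only the moments of the noises. In his simulations it has useful power under Gaussian noise at moderate sample sizes, and it never selects more than four moments.

Minimax theory is much more pessimistic. Under Gaussian noise, a density of smoothness $s$ can only be estimated at the rate $(\log n)^{-s/2}$ (Fan, 1991). Butucea (2007) proved that goodness-of-fit testing is just as slow; see also Butucea et al.\ (2009) and Schluttenhofer and Johannes (2020). It is then natural to ask which differences between two populations survive the noise, and whether a few moments can be an optimal way to find them.

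We answer in terms of the number $k$ of points where the densities $f$ and $g$ of $Y$ and $V$ cross. Many familiar alternatives have few crossings, although neither density belongs to a parametric family.
\begin{itemize}
\item \emph{Monotone likelihood ratio.} Proportional hazards and exponential tilting of an arbitrary density give $k=1$. So does a shift of a log-concave density.
\item \emph{Changes of spread or shape.} If $\log(g/f)$ is a polynomial of degree $k$, there are at most $k$ crossings, whatever $f$ is.
\item \emph{Periodic effects.} If $g/f$ is a constant plus a sinusoid, there may be infinitely many crossings, but at most two per period.
\end{itemize}

For Sobolev densities with at most $k$ crossings, we show that a single test separates $H_0$ from $H_1$ at the $L^2$ rate $n^{-s/(2s+2k+1)}$, for any known noises. For noises with nonvanishing characteristic functions, only the number of crossings in a window of fixed length matters. The rate is optimal when one noise has a density with $k$ derivatives in a weighted $L^2$ space (Theorem \ref{tfixed}). For supersmooth noises, under condition (A1) below, the same test is minimax simultaneously for all $k$, and the logarithmic rate is reached exactly when $k$ is at least of order $\log n$ (Theorem \ref{tsuper}). For ordinary smooth noises, under (A2) and for $s>1/2$, there is an intermediate regime in which $k$ acts as a sparsity index (Theorem \ref{tord}). Theorem \ref{tmom} treats Pommeret's statistic, under moment bounds and for crossings in a bounded interval. The gain is specific to testing: with Gaussian noise and one crossing, even the number $\|f-g\|_2$ cannot be estimated at a polynomial rate (Remark \ref{rest}).

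The main step is Theorem \ref{tineq}, which bounds the high frequencies of a signed measure by its low frequencies when its sign changes are locally sparse. Tur\'an's lemma gives a bound of this form for measures with finitely many atoms (see Nazarov, 1994). Donoho (1992) obtained such bounds on a lattice by counting atoms in each window, and we borrow this way of counting. For sign changes, the qualitative statement is the Sturm--Hurwitz theorem, extended to the line by Eremenko and Novikov (2004). On an interval, Steinerberger (2018) bounded the relative size of the low frequency part of a function $\delta$ with few roots from below by $\kappa^{-\kappa^2\log\kappa}$, where $\kappa$ is proportional to $\|\delta'\|_2/\|\delta\|_2$. Jiang (2026) gives a perturbed Sturm--Hurwitz theorem on the circle. Our bound is polynomial, has the optimal exponent, and allows infinitely many sign changes.

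The link between sign changes and moments is classical (Karlin and Studden, 1966; for a recent use in Gaussian mixtures see Zhang and Zhang, 2026). The closest statistical results are those of Heinrich and Kahn (2018) and Wu and Yang (2020), who obtained polynomial rates when the latent laws have boundedly many atoms. Our use of Newton interpolation follows Wu and Yang. In the absence of noise, Diakonikolas et al.\ (2015) used crossings to test the closeness of two distributions.

Section 2 presents the test and the inequality. Section 3 gives the separation rates, and Section 4 deals with noises known only through their moments. Section 5 returns to the alternatives simulated by Pommeret, and Section 6 lists what remains open.

\section{Statistical method}

For a finite measure or an integrable function we write $\w\delta(t)=\int e^{itx}\delta(dx)$. The characteristic functions of the noises are $\varphi_Z$ and $\varphi_W$, and $\alpha\in(0,1/2)$ is fixed. The positive constants $c,C$ may change from line to line.

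\subsection{The test statistic}

Let $\delta=\cL_Y-\cL_V$ and
$$
\Delta_n(t)=\frac1n\sum_{j=1}^n\big(\varphi_W(t)e^{itX_j}-\varphi_Z(t)e^{itU_j}\big),
$$
so that $\E\Delta_n=\varphi_Z\varphi_W\w\delta$. Put
$$
D_n^2=\int\frac{|\Delta_n(t)|^2}{\pi(1+t^2)}\,dt,\qquad
D^2=\int\frac{|\varphi_Z(t)\varphi_W(t)\w\delta(t)|^2}{\pi(1+t^2)}\,dt .
$$
Thus $D_n$ is a kernel distance, as in Gretton et al.\ (2012), computed after each sample has been convolved with the noise of the other. We reject $H_0$ when
\begin{equation}\label{test}
D_n>2/\sqrt{\alpha n}.
\end{equation}

\begin{prop}\label{plevel}
For all $n$ and all distributions in (\ref{model}), the test (\ref{test}) has level at most $\alpha$. Its power is at least $1-\alpha$ if $D\ge4/\sqrt{\alpha n}$.
\end{prop}
\textbf{Proof} The summands of $\Delta_n(t)$ are independent and bounded by $2$. The triangle inequality in $L^2$ gives $\E(D_n-D)^2\le4/n$, and both claims follow from Markov's inequality.
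\cqfd

\begin{rmk}\label{rcal}
Suppose that the noises are unknown, but that independent draws $Z_j',W_j'$, $j\le n$, are available. One may then use the summands $e^{it(X_j+W_j')}-e^{it(U_j+Z_j')}$. They have the same mean and the same bound, so Proposition \ref{plevel} and Theorems \ref{tfixed} and \ref{tsuper} hold for this version too.
\end{rmk}

\subsection{An inequality for measures with few crossings}

Let $k\ge0$ and $0<\ell\le\infty$. A real signed measure or function $\delta$ belongs to $\cC(k,\ell)$ if there is a set $\Lambda\subset\R$, with at most $k$ points in each closed interval of length $\ell$, such that $\delta$ is alternately nonnegative and nonpositive on the successive components of $\R\setminus\Lambda$. For $\ell=\infty$ this means that $\Lambda$ has at most $k$ points. We call these points the crossings.

\begin{thm}\label{tineq}
There is an absolute constant $A\ge1$ such that, for all $k\ge1$, all $0<\tau\le\Omega$ and every finite signed measure $\delta\in\cC(k,Ak/\tau)$,
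$$
\int_{-\Omega}^{\Omega}|\w\delta(t)|^2dt\le\Big(\frac{A\Omega}{\tau}\Big)^{2k+1}\int_{-\tau}^{\tau}|\w\delta(t)|^2dt .
$$
\end{thm}

\begin{rmk}
The statement is sharp apart from the value of $A$. For $\w\delta(t)=(1-e^{iht})^k$ and $h\to0$, the ratio of the two integrals tends to $(\Omega/\tau)^{2k+1}$. The window cannot be shorter than $\pi k/\tau$. Indeed, the product of $\cos(\tau'x)$, with $\tau'$ slightly larger than $\tau$, and a wide Fej\'er kernel has no spectrum in $[-\tau,\tau]$.
\end{rmk}

The proof is local. Nearby crossings are handled by interpolation. Distant ones are absorbed by the following multiplier, obtained by the classical device of moving the zeros of a sine function (Levinson, 1940). All constants in this subsection are absolute.

\begin{lem}\label{lmult}
Let $\Lambda$ be a finite set with at most $k$ points in each closed interval of length $6$, and let $\Pi(z)=\prod_{\lambda\in\Lambda,\,|\lambda|>3}(1-z/\lambda)$. There is an entire function $H$, real on $\R$, such that $G=\Pi H^2$ has exponential type at most $4\pi k$ and
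$$
|G(z)|\ge C^{-k}\quad(|z|\le2),\qquad |G(x)|\le C^k(1+|x|)^{-k-2}\quad(x\in\R).
$$
\end{lem}
\textbf{Proof} For integers $m\ge4$ define $e_m$ by
$$
e_4+\cdots+e_m=\big\lfloor\#(\Lambda\cap(3,m])/2\big\rfloor ,
$$
and define $e_{-m}$ in the same way from $-\Lambda$. Then $0\le e_m\le k$, and only finitely many $e_m$ are nonzero. Let
$$
\Phi(z)=\Pi(z)\prod_{|m|\ge4}(1-z/m)^{-2e_m}.
$$
The function ${\cal N}(u)=\#(\Lambda\cap(3,u])-2\sum_{4\le m\le u}e_m$ takes its values in $[0,k+1]$ and vanishes at $3$. If $|z|\le2$ or ${\rm Im}\,z=1$, the factors with positive $\lambda$ and $m$ contribute to $\log|\Phi(z)|$ the amount
$$
\int_3^\infty\log|1-z/u|\,d{\cal N}(u)=-\int_3^\infty{\cal N}(u)\,\partial_u\log|1-z/u|\,du .
$$
Since $|1-z/u|^2$ is quadratic in $1/u$, the function $u\mapsto\log|1-z/u|$ has at most two monotone pieces. Its variation is therefore at most four times its supremum norm. Treating the negative side alike, we get
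$$
\big|\log|\Phi(z)|\big|\le16k\sup_{|u|\ge3}\big|\log|1-z/u|\big| .
$$
For $|z|\le2$ the supremum is at most $\log3$. For ${\rm Im}\,z=1$ it is at most $\log(1+|z|)$, because $|1-z/u|\ge|z|\,|{\rm Im}(1/z)|=1/|z|$.

Now consider
$$
S(z)=\frac{\sin\pi z}{\pi z(1-z^2)(1-z^2/4)(1-z^2/9)} .
$$
It is entire of type $\pi$, and its zeros are the integers $m$ with $|m|\ge4$. Moreover $|S|\ge c$ for $|z|\le2$, and $|S(z)|\le C(1+|z|)^{-7}$ for ${\rm Im}\,z=1$. The function $H=S^{2k}\prod_m(1-z/m)^{-e_m}$ is entire, and $G=\Pi H^2=S^{4k}\Phi$ has the required type and lower bound.

On the line ${\rm Im}\,z=1$ we have $|G(z)|\le C^k(1+|z|)^{-12k}$, so $(z+i)^{k+2}G(z)$ is bounded there by $C^k$. An entire function of exponential type $\sigma$ which is bounded by $B$ on a horizontal line is bounded by $Be^{\sigma}$ at distance $1$ from it (Boas, 1954, Chapter 6). This gives the bound on $\R$.
\cqfd

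\noindent\textbf{Proof of Theorem \ref{tineq}}
By a dilation, it is enough to take $\tau=4\pi k$ and $\delta\in\cC(k,6)$, and to prove the inequality with the factor $(C\Omega/k)^{2k+1}$. The Fourier transforms of the restrictions of $\delta$ to $[-R,R]$ converge uniformly to $\w\delta$. We may thus assume that $\delta$ has compact support and that $\Lambda$ is finite. Let $\delta_\tau$ and $\delta_\Omega$ be the real $L^2$ functions whose Fourier transforms are the restrictions of $\w\delta$ to $[-\tau,\tau]$ and $[-\Omega,\Omega]$.

\emph{A local bound.} Let $v$ be a real $C^k$ function supported in $[-1,1]$, with $\|v^{(j)}\|_\infty\le a\Omega^j$ for $0\le j\le k$. We claim that
\begin{equation}\label{local}
\Big|\int v\,d\delta\Big|\le a\Big(\frac{C\Omega}k\Big)^k\int\frac{|\delta_\tau(x)|}{1+x^2}\,dx .
\end{equation}
Take $G$ from Lemma \ref{lmult} and write $v=Gw$, with $w=0$ outside $[-1,1]$. Cauchy's estimates give $|(1/G)^{(j)}|\le C^kj!\le C^k\Omega^j$ on $[-1,1]$ for $j\le k$. By the Leibniz formula, and because $\Omega\ge k$,
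\begin{equation}\label{der}
\frac{\|w^{(j)}\|_\infty}{j!}\le aC^k\frac{(2\Omega)^j}{j!}\le aC^k\frac{(2\Omega)^k}{k!}\le a\Big(\frac{C\Omega}k\Big)^k,\qquad j\le k .
\end{equation}
Let $x_1,\dots,x_q$, $q\le k$, be the crossings in $[-3,3]$, and let $N_j(x)=\prod_{i\le j}(x-x_i)$. Newton's interpolation formula reads
\begin{equation}\label{newton}
w(x)=\sum_{j<q}c_jN_j(x)+c_q(x)N_q(x),\qquad x\in\R,
\end{equation}
where $|c_j|\le\|w^{(j)}\|_\infty/j!$ for all $j\le q$. The measure $GN_q\delta=H^2\,\Pi N_q\,\delta$ has constant sign, since $\Pi N_q$ changes sign exactly on $\Lambda$. Hence the remainder can be bounded in the same way as the other terms, and
$$
\Big|\int v\,d\delta\Big|\le\sum_{j\le q}\frac{\|w^{(j)}\|_\infty}{j!}\Big|\int GN_j\,d\delta\Big| .
$$
Each $GN_j$ has type at most $\tau$ and is bounded on $\R$ by $C^k/(1+x^2)$. By the Paley--Wiener theorem its spectrum lies in $[-\tau,\tau]$, so that $\int GN_j\,d\delta=\int GN_j\delta_\tau\,dx$. With (\ref{der}) this proves (\ref{local}).

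\emph{Summation.} Let $\chi$ be the convolution of the indicator of $[-1/2,1/2]$ with $k+1$ centered uniform densities, each of length $1/(k+1)$. It is a $C^k$ function supported in $[-1,1]$, its integer translates sum to $1$, and $\|\chi^{(j)}\|_\infty\le(2k+2)^j\le\Omega^j$ for $j\le k$. For $m\in\mathbb Z$ put
$$
a_m=\max_{j\le k}\ \Omega^{-j}\sup_{|x-m|\le1}|\delta_\Omega^{(j)}(x)|,\qquad
b_m=\int\frac{|\delta_\tau(x)|}{1+(x-m)^2}\,dx .
$$
The Cauchy--Schwarz inequality gives $\sum b_m^2\le C\|\delta_\tau\|_2^2$. On an interval $I$ of length $2$ we have $\sup_Iy^2\le\int_I(y^2+2|yy'|)$, and $\|\delta_\Omega^{(j)}\|_2\le\Omega^j\|\delta_\Omega\|_2$ for every $j$. It follows that $\sum a_m^2\le Ck\Omega\|\delta_\Omega\|_2^2$.

The class $\cC(k,6)$ is invariant under translation. We can therefore apply (\ref{local}), centered at $m$, to $v=\delta_\Omega\,\chi(\cdot-m)$ with $a=2^ka_m$. Summing over $m$,
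$$
\|\delta_\Omega\|_2^2=\int\delta_\Omega\,d\delta\le\Big(\frac{C\Omega}k\Big)^k\sum_ma_mb_m
\le\Big(\frac{C\Omega}k\Big)^k\sqrt{k\Omega}\;\|\delta_\Omega\|_2\|\delta_\tau\|_2 .
$$
Since $\sqrt{k\Omega}\le2^k(\Omega/k)^{1/2}$, the theorem follows from Plancherel's formula.
\cqfd

\section{Separation rates}

Fix $s,L>0$, and let $\cS$ be the set of densities $f$ with
$$
\|f\|_{H^s}^2=\frac1{2\pi}\int(1+t^2)^s|\w f(t)|^2dt\le L^2 .
$$
The minimax separation $\rho_n(k,\ell)$ is the infimum of the numbers $\rho$ for which some test of
$$
f=g\in\cS\qquad\mbox{against}\qquad f,g\in\cS,\quad f-g\in\cC(k,\ell),\quad\|f-g\|_2\ge\rho
$$
has both error probabilities at most $\alpha$, for all joint laws of $(Y,V)$ with these marginals. The noises are known. Clearly $\rho_n(k,\ell)\ge\rho_n(k,\infty)$. Our lower bounds use only independent $Y$ and $V$.

Put $\kappa(\tau)=\min_{|t|\le\tau}|\varphi_Z(t)\varphi_W(t)|$. Suppose that $f,g\in\cS$ and that the test (\ref{test}) has power less than $1-\alpha$. By Proposition \ref{plevel}, whenever $\kappa(\tau)>0$,
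\begin{equation}\label{low}
\frac1{2\pi}\int_{-\tau}^\tau|\w\delta|^2\le\frac{8(1+\tau^2)}{\alpha n\kappa(\tau)^2}.
\end{equation}
The frequencies $|t|>\Omega$ contribute at most $4L^2\Omega^{-2s}$ to $\|\delta\|_2^2$. If $\delta\in\cC(k,Ak/\tau)$, Theorem \ref{tineq} thus gives, for all $\Omega\ge\tau$,
\begin{equation}\label{stab}
\|f-g\|_2^2\le4L^2\Omega^{-2s}+\Big(\frac{A\Omega}\tau\Big)^{2k+1}\frac{8(1+\tau^2)}{\alpha n\kappa(\tau)^2}.
\end{equation}

\subsection{The case of a fixed number of crossings}

When $Z$ has a density $p_Z$ with a weak derivative of order $k$, we write
$$
I_k=\int(1+x^2)\,p_Z^{(k)}(x)^2\,dx .
$$

\begin{thm}\label{tfixed}
Fix $k\ge1$ and $0<\ell\le\infty$. Assume that $\varphi_Z\varphi_W$ has no zero in $[-Ak/\ell,Ak/\ell]$, which is no restriction if $\ell=\infty$. Then
$$
\rho_n(k,\ell)\le Cn^{-s/(2s+2k+1)},
$$
and the test (\ref{test}) achieves this bound. If moreover $I_k<\infty$, then $\rho_n(k,\ell)\ge cn^{-s/(2s+2k+1)}$. The constants do not depend on $n$.
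\end{thm}

The lower bound comes from the next lemma, which is uniform in $k$. From now on $\psi$ is a fixed smooth density supported in $[0,1]$, and $\psi_h=\psi(\cdot/h)/h$. We also fix a Cauchy density $f_0$ wide enough that $\|f_0\|_{H^s}\le L/2$. Note that $f_0*p_Z(x)\ge c/(1+x^2)$.

\begin{lem}\label{llow}
There is $c>0$, depending only on $s,L,\alpha$ and $p_Z$, such that $\rho_n(k,\infty)\ge ch^s$ whenever $0<h\le k^{-1/2}$ and $nI_kh^{2s+2k+1}\le1$.
\end{lem}
\textbf{Proof} Consider the two densities
\begin{equation}\label{bumps}
u_0=\sum_{i\ {\rm even}}2^{1-k}\binom ki\psi_h(\cdot-ih),\qquad
u_1=\sum_{i\ {\rm odd}}2^{1-k}\binom ki\psi_h(\cdot-ih).
\end{equation}
Let $\sigma^2=\sum_i4^{1-k}\binom ki^2=4^{1-k}\binom{2k}k\ge k^{-1/2}$. For a small $\eta\le1/2$ put $\varepsilon=\eta h^{s+1/2}/\sigma$, so that $\varepsilon\le\eta$, and
$$
f=(1-\varepsilon)f_0+\varepsilon u_0,\qquad g=(1-\varepsilon)f_0+\varepsilon u_1 .
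$$
The bumps in (\ref{bumps}) do not overlap. Hence $f-g\in\cC(k,\infty)$ and $\|f-g\|_2=\eta h^s\|\psi\|_2\ge\eta h^s$. For the same reason $\|u_i^{(m)}\|_2\le C_m\sigma h^{-m-1/2}$ for every integer $m\ge0$. H\"older's inequality then gives $\|\varepsilon u_i\|_{H^s}\le C\eta$, so $f,g\in\cS$ for small $\eta$.

A finite difference is an average of a derivative, and therefore
$$
(u_0-u_1)*p_Z=2^{1-k}h^k\,p_Z^{(k)}*b,
$$
where $b$ is a density supported in $[0,(k+1)h]$. By Jensen's inequality and the bound $1+(x+y)^2\le2(1+x^2)(1+y^2)$,
\begin{equation}\label{chi}
\int\frac{((f-g)*p_Z)^2}{g*p_Z}\le C\varepsilon^2k^24^{-k}h^{2k}I_k\le C\eta^2h^{2s+2k+1}I_k\le\frac{C\eta^2}n .
\end{equation}
The $\chi^2$ divergence between the laws of the data under $f\otimes g$ and $g\otimes g$ is thus at most $e^{C\eta^2}-1$. For small $\eta$ their total variation distance is less than $1-2\alpha$, and no test has both errors at most $\alpha$.
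\cqfd

\noindent\textbf{Proof of Theorem \ref{tfixed}}
If $\ell<\infty$ take $\tau=Ak/\ell$. If $\ell=\infty$ take any $\tau>0$ with $\kappa(\tau)>0$, which exists by continuity. Then use (\ref{stab}) with $\Omega=\tau n^{1/(2s+2k+1)}$. For the lower bound, apply Lemma \ref{llow} with $h$ a small multiple of $n^{-1/(2s+2k+1)}$.
\cqfd

\begin{rmk}
For $\ell=\infty$ the theorem covers noises with compactly supported characteristic functions, for which $f$ and $g$ are in general not identifiable.

Smoothness can also be dropped by using the weaker distance $d$ given by $d^2=\int|\w\delta|^2/(1+t^2)\,dt$. Take arbitrary laws with $\delta\in\cC(k,\ell)$ and noises as in the theorem. We use $|\w\delta|\le2$ for $|t|>\Omega$ and Theorem \ref{tineq} on dyadic ranges below $\Omega$. Under (\ref{low}) this gives $d^2\le C/\Omega+C\Omega^{2k-1}/n$. Hence the test has power at least $1-\alpha$ as soon as $d\ge Cn^{-1/(4k)}$.
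\end{rmk}

\subsection{The case of a growing number of crossings}

We now let $k$ vary with $n$, under the following condition.
\begin{description}
\item[(A1)] For some $0<\gamma\le2$ and $c_1,c_2,c_3>0$, we have $|\varphi_Z(t)\varphi_W(t)|\ge c_1e^{-c_2|t|^\gamma}$. Moreover $\varphi_Z$ is locally absolutely continuous and
$$
\int\big(|\varphi_Z(t)|^2+|t\varphi_Z'(t)|^2\big)e^{c_3|t|^\gamma}dt<\infty .
$$
\end{description}
This holds with $\gamma=2$ for Gaussian noises and with $\gamma=1$ for Cauchy noises. The noise $W$ may be rougher than $Z$, or absent.

\begin{thm}\label{tsuper}
Assume (A1) and put
$$
r_{n,k}=\begin{cases}\big(k^{1/\gamma}\,n^{1/(2s+2k+1)}\big)^{-s}&\mbox{if }k\le\log n,\\[2pt]
(\log n)^{-s/\gamma}&\mbox{if }k>\log n.\end{cases}
$$
For all $n\ge3$, $k\ge1$ and $k^{1-1/\gamma}\le\ell\le\infty$,
$$
c\,r_{n,k}\le\rho_n(k,\ell)\le C\,r_{n,k},
$$
where $c$ and $C$ depend only on $s,L,\alpha$ and the noises. The test (\ref{test}) achieves the upper bound.
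\end{thm}
In particular the rate is $o((\log n)^{-s/\gamma})$ if and only if $k=o(\log n)$. Adaptation to $k,\ell,s$ and $L$ costs nothing in the rate, since the test does not use them.

\medskip\noindent\textbf{Proof} Write $m=n^{1/(2s+2k+1)}$ and take $\tau=Ak^{1/\gamma}$. Then $Ak/\tau\le\ell$ and $(1+\tau^2)\kappa(\tau)^{-2}\le C^k$. For an alternative at which the power is less than $1-\alpha$, (\ref{stab}) becomes
$$
\|f-g\|_2^2\le4L^2\Omega^{-2s}+(C_0\Omega/\tau)^{2k+1}/n,\qquad\Omega\ge\tau,
$$
with $C_0\ge2$ independent of $k$ and $n$.

If $m\ge2C_0$, then $k\le\log n$ and we choose $\Omega=\tau m/(2C_0)$. The second term equals $2^{-2k-1}m^{-2s}$, so both terms are at most $Cr_{n,k}^2$.

If $m<2C_0$, then $r_{n,k}\ge c(\log n)^{-s/\gamma}$. In this case we use (\ref{low}) directly at the frequency $\Omega=(\log n/(4c_2))^{1/\gamma}$, and obtain
$$
\|f-g\|_2^2\le4L^2\Omega^{-2s}+C(1+\Omega^2)n^{-1/2}\le C(\log n)^{-2s/\gamma}.
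$$

For the lower bound, Plancherel's formula and (A1) give
\begin{equation}\label{ik}
I_k=\frac1{2\pi}\int\big(|t^k\varphi_Z|^2+|(t^k\varphi_Z)'|^2\big)\le(C_1k^{1/\gamma})^{2k}
\end{equation}
with $C_1\ge1$, because $\sup_t|t|^{2j}e^{-c_3|t|^\gamma}\le(Ck)^{2k/\gamma}$ for $0\le j\le k$. If $k\le\log n$, Lemma \ref{llow} applies with $h=(C_1k^{1/\gamma}m)^{-1}$, which is at most $k^{-1/2}$ since $\gamma\le2$. If $k>\log n$, we use $\rho_n(k,\infty)\ge\rho_n(\lfloor\log n\rfloor,\infty)$.
\cqfd

\begin{rmk}\label{rest}
Let $Z$ be Gaussian and let $g=f_0$ be known. Even over $f\in\cS$ with $f-g\in\cC(1,\infty)$, the distance $\|f-g\|_2$ cannot be estimated at a polynomial rate.

To see this, take $f_1=g+\delta_0$, where $\delta_0$ is small, smooth and compactly supported, has integral zero and one crossing, and equals a positive constant on $[0,1]$. Build $u_0,u_1$ as in (\ref{bumps}), with order $j=\lceil\log n\rceil$ and $h=1/(j+1)$. Put $f_2=f_1+\varepsilon(u_0-u_1)$ with $\varepsilon=h^{s+2}$. For large $n$, $f_2\in\cS$ and $f_2-g$ still has one crossing. As in (\ref{chi}), and by (\ref{ik}), the $\chi^2$ divergence for one observation is at most $(C/j)^j=o(1/n)$. Yet
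$$
\|f_2-g\|_2^2-\|f_1-g\|_2^2=\varepsilon^2\|u_0-u_1\|_2^2\ge c(\log n)^{-2s-4}.
$$
\end{rmk}

\subsection{The case of ordinary smooth noises}

\begin{description}
\item[(A2)] For some $\beta>1/2$, we have $\min(|\varphi_Z(t)|,|\varphi_W(t)|)\ge c(1+|t|)^{-\beta}$. Moreover $\varphi_Z$ is locally absolutely continuous and $|\varphi_Z(t)|+|\varphi_Z'(t)|\le C(1+|t|)^{-\beta}$.
\end{description}
Exponential noises satisfy (A2) with $\beta=1$, and Laplace noises with $\beta=2$.

\begin{thm}\label{tord}
Assume (A2) and $s>1/2$. Let $\theta=1/(4s+4\beta+1)$ and fix $0<\theta'<\theta$. For $n$ large enough, and with constants independent of $n$ and $k$,
$$
\rho_n(k,\infty)\asymp\begin{cases}
n^{-s/(2s+2k+1)}&\mbox{if }1\le k<\beta-1/2,\\[2pt]
\big(k\log(n)/n\big)^{s/(2s+2\beta)}&\mbox{if }\beta\le k\le n^{\theta'},\\[2pt]
n^{-2s/(4s+4\beta+1)}&\mbox{if }k\ge n^\theta.
\end{cases}
$$
\end{thm}
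The last rate is the one found by Butucea (2007) for one sample and unrestricted alternatives.

\medskip\noindent\textbf{Proof} The first case follows from Theorem \ref{tfixed}, since $I_k<\infty$ when $k<\beta-1/2$.

\emph{Estimators.} Let $\Psi$ be smooth and supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $\|\delta-\delta*\Psi_h\|_2\le Ch^s$. For $\omega\in\{\psi,\Psi\}$ and $h\le1$, let $\omega_h^Z$ have Fourier transform $\w\omega(ht)/\varphi_Z(t)$, and define $\omega_h^W$ similarly. The function
\begin{equation}\label{est}
\frac1n\sum_{j=1}^n\big(\omega_h^Z(x-X_j)-\omega_h^W(x-U_j)\big)
\end{equation}
estimates $\delta*\omega_h(x)$ without bias. Let $e(x)$ be its error. By (A2), both kernels have $L^2$ norm at most $Ch^{-\beta-1/2}$, supremum norm at most $Ch^{-\beta-1}$, and Fourier transform bounded by $Ch^{-\beta}$. As $s>1/2$, the densities of $X$ and $U$ are bounded by $C$. Hence both the supremum and the integral of $v(x)={\rm Var}\,e(x)$ are at most $Ch^{-2\beta-1}/n$.

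\emph{Upper bound in the second case.} Let $p=\log n$ and $h\ge p/n$. Rosenthal's inequality, with the constants of Pinelis (1994), states that for independent centered variables and $p\ge2$,
$$
\E\Big|\sum\xi_j\Big|^p\le\Big(Cp\sum\E\xi_j^2\Big)^{p/2}+(Cp)^p\sum\E|\xi_j|^p .
$$
It gives $\E|e(x)|^p\le(Cp\,v(x))^{p/2}+(Cp)^p(h^{-\beta-1}/n)^{p-2}v(x)$. Integrating in $x$, we get $\E\|e\|_p^p\le(Cph^{-2\beta-1}/n)^{p/2}$. So $h^{\beta+1/2}\|e\|_p\le C\sqrt{p/n}$ with probability at least $1-1/n$.

Let $h_0$ be a dyadic number of order $(kp/n)^{1/(2s+2\beta)}$. For large $n$ it lies in $[p/n,1/4]$. Define $\|\delta\|_*$ as the largest of the numbers
$$
\|\delta*\psi\|_2,\qquad h_0^{\beta+1/2}\|\delta*\Psi_{h_0}\|_p,\qquad h^{\beta+1/2}\|\delta*\psi_h\|_p\quad(h\in[h_0,1]\mbox{ dyadic}).
$$
Substituting (\ref{est}) gives an estimator of $\|\delta\|_*$ whose error is at most $C\sqrt{p/n}$ with probability at least $1-\alpha$. We reject when the estimator exceeds this bound. It remains to prove that, for $\delta\in\cC(k,\infty)$,
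\begin{equation}\label{whit}
\|\delta*\Psi_{h_0}\|_2^2\le Ckh_0^{-2\beta}\|\delta\|_*^2 .
\end{equation}
Indeed, an alternative with power less than $1-\alpha$ then satisfies $\|\delta\|_2^2\le Ch_0^{2s}+Ckh_0^{-2\beta}p/n\le Ch_0^{2s}$.

Let $d(x)$ be the distance from $x$ to $\Lambda$, and note that $h^{-1/p}\le3$ for $h\ge h_0$. The set $\{d<6h_0\}$ has measure at most $12kh_0$. By H\"older's inequality, its contribution to the left side of (\ref{whit}) has the required size.

Next let $h\in[2h_0,1]$ be dyadic, let $d(x)\ge3h$, and put $J=[x-h/2,x+h/2]$. The function $\delta$ has one sign on $(x-3h,x+3h)$. Young's inequality therefore gives
\begin{equation}\label{cell}
\int_J(\delta*\Psi_{h_0})^2\le\frac C{h_0}\Big(\int_{x-h}^{x+h}|\delta|\Big)^2\le\frac C{h_0}\Big(\int_{x-2h}^{x+2h}|\delta*\psi_h|\Big)^2 ,
\end{equation}
which is at most $Ch_0^{-1}h^{1-2\beta}\|\delta\|_*^2$. The set $\{3h\le d<6h\}$ is covered by $Ck$ such intervals, centered at the points of a maximal $h/2$-separated subset. As $\beta>1/2$, the sum over dyadic $h$ is at most $Ckh_0^{-2\beta}\|\delta\|_*^2$. Finally, we cover $\{d\ge3\}$ in the same way with $h=1$. By bounded overlap, the corresponding right sides of (\ref{cell}) sum to at most $Ch_0^{-1}\|\delta*\psi\|_2^2$. This proves (\ref{whit}).

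\emph{Upper bound in the third case.} Take $\omega=\Psi$ and $h=n^{-2\theta}$. Let $Q$ be the scalar product of the estimators (\ref{est}) computed from two disjoint sets of $\lfloor n/2\rfloor$ pairs. Then $\E Q=\|\delta*\Psi_h\|_2^2$. The covariance operator $\Gamma$ of each estimator satisfies $\|\Gamma\|\le Ch^{-2\beta}/n$ and ${\rm tr}\,\Gamma\le Ch^{-2\beta-1}/n$. Hence
$$
{\rm Var}\,Q\le\|\Gamma\|\,({\rm tr}\,\Gamma+2\E Q)\le Ch^{2s}(h^{2s}+\E Q).
$$
By Chebyshev's inequality, rejecting when $Q>Ch^{2s}$ separates at the rate $h^s$.

\emph{Lower bounds.} We use a sparse prior, as in signal detection (Baraud, 2002). Let $r=\lceil\beta\rceil$. Let $\zeta$ be the function $u_0-u_1$ of (\ref{bumps}), with order $r$ and step $1/(r+1)$, normalized in $L^2$. It consists of $r+1$ bumps, and $\zeta=\xi^{(r)}$ for a smooth $\xi$ supported in $[0,1]$. For $h=1/N$ and $a\in\R^N$ put
$$
\delta_a(x)=h^{-1/2}\sum_{i=0}^{N-1}a_i\zeta(x/h-i),
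$$
and define $\xi_a$ from $\xi$ in the same way, so that $\delta_a=h^r\xi_a^{(r)}$. The functions $\w\delta_a$, $\w\xi_a$ and their first derivatives have $L^2$ norms at most $C|a|$. For $|t|\le1/h$ we have
$$
\big(|\w\delta_a|+|\w\delta_a{}'|\big)(1+|t|)^{-\beta}\le Ch^r(1+|t|)^{r-\beta}\big(|\w\xi_a|+|\w\xi_a{}'|\big)\le Ch^\beta\big(|\w\xi_a|+|\w\xi_a{}'|\big),
$$
and for $|t|>1/h$ we have $(1+|t|)^{-\beta}\le h^\beta$. Define a positive semidefinite matrix $B$ by the first equality below. By (A2) and Plancherel's formula,
$$
\langle a,Ba\rangle=\int\frac{(\delta_a*p_Z)^2}{f_0*p_Z}\le C\int(1+x^2)(\delta_a*p_Z)^2\le\lambda|a|^2,\qquad\lambda=Ch^{2\beta}.
$$

For $j\le N$, take $j$ disjoint blocks of $\lfloor N/j\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm\eta h^s/\sqrt j$ with a fair sign. All other coordinates are zero. Let $g=f_0$ and $f=f_0+\delta_a$. Then $\|\delta_a\|_2=\eta h^s$, and both $\|\delta_a\|_\infty$ and $\|\delta_a\|_{H^s}$ are at most $C\eta$. So $f\in\cS$ for small $\eta$. There are at most $j(r+1)-1$ crossings.

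Let $\tilde a$ be an independent copy of $a$, and let $M_i=\E a^{\otimes i}$. Then
$$
0\le\E\langle a,B\tilde a\rangle^i=\langle M_i,B^{\otimes i}M_i\rangle\le\lambda^i\,\E\langle a,\tilde a\rangle^i .
$$
Expanding the power, the divergence of the mixture from the null hypothesis satisfies
$$
1+\chi^2=\E(1+\langle a,B\tilde a\rangle)^n\le\E e^{n\lambda\langle a,\tilde a\rangle}
=\Big(1+\frac{\cosh b-1}{\lfloor N/j\rfloor}\Big)^j\le e^{2j^2(\cosh b-1)/N},
$$
where $b=C\eta^2nh^{2s+2\beta}/j$.

In the second case, take $j=\lfloor(k+1)/(r+1)\rfloor$ and $N=\lceil(n/(k\log n))^{1/(2s+2\beta)}\rceil$. Then $b\le C\eta^2\log n$, and $j^2/N\le n^{-c}$ because $\theta'<\theta$. In the third case, take $j=\lfloor n^\theta/(r+1)\rfloor$ and $N=\lceil n^{2\theta}\rceil$. Then $b\le C\eta^2$ and $j^2\le N$. In both cases there are at most $k$ crossings, and $\chi^2<(1-2\alpha)^2$ for small $\eta$ and large $n$. Hence $\rho_n(k,\infty)\ge\eta N^{-s}$.
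\cqfd

\section{Moment approach}

Suppose now that only the first $K$ moments of $Z$ and $W$ are known. They determine polynomials $P_i$ and $Q_i$ of degree $i\le K$ with $\E P_i(X)=\E Y^i$ and $\E Q_i(U)=\E V^i$. With $\xi_j=(P_i(X_j)-Q_i(U_j))_{i\le K}$, the statistic of Pommeret (2011) is
$$
T_n(K)=J_n'\w\Sigma_n^{-1}J_n,\qquad J_n=\frac1{\sqrt n}\sum_{j=1}^n\xi_j,\qquad\w\Sigma_n=\frac1n\sum_{j=1}^n\xi_j\xi_j' .
$$
We use the Moore--Penrose inverse if $\w\Sigma_n$ is singular. The data driven statistic is $T_n(S_n)$, where $S_n$ maximizes $T_n(i)-i\log n$ over $i\le K$. Both are compared with a fixed $\chi^2$ quantile, which gives the level asymptotically when the covariance matrix is nonsingular.

Let $F_Y,F_V$ be the distribution functions, and let $W_1=\int|F_Y-F_V|$ be the Wasserstein distance. We use the following condition, with fixed $M,R>0$.
\begin{description}
\item[(A3)] The moments of order $2K$ of $Y,V,Z,W$ are at most $M$, and $F_Y-F_V\in\cC(k-1,\infty)$ with all crossings in $[-R,R]$.
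\end{description}
The second part holds if the densities have at most $k$ crossings, all in $[-R,R]$, since $F_Y-F_V$ is monotone between them and vanishes at infinity. For $k=1$ it says that $Y$ and $V$ are stochastically ordered.

\begin{thm}\label{tmom}
Fix $k,K\ge1$ and a critical value $c_0>0$.
\begin{enumerate}
\item[(i)] Let $K\ge k$ and assume (A3). Then $\P(T_n(K)>c_0)\ge1-\alpha$ if $W_1\ge Cn^{-1/(2k)}$, and also if $f,g\in\cS$ and $\|f-g\|_2\ge Cn^{-s/(2s+2k+1)}$. The constant $C$ depends only on $K,M,R,c_0,\alpha,s,L$. For $n\ge3$, the same holds for $T_n(S_n)$ with $n/\log n$ in place of $n$ in the rates.
\item[(ii)] Let $Z$ be Gaussian, let $\E W^{2K}<\infty$ and let $M$ be large enough. No test of level $\alpha$ improves the order of the two rates for $T_n(K)$ under (A3), even if it knows the distributions of the noises.
\item[(iii)] Let $K<k$, and suppose that the prescribed moments of $W$ come from a law with infinite support and moments of all orders. There is an alternative with $f,g\in\cS$ and $0\ne f-g\in\cC(k,\infty)$ under which $(X,U)$ has the same law as under some null hypothesis, the noises having the prescribed $K$ moments in both cases.
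\end{enumerate}
\end{thm}
By (iii), a test which has level $\alpha$ for all noises with these $K<k$ moments has power at most $\alpha$ at this alternative, for every $n$. For $k=2m-1$, the rate $n^{-1/(2k)}$ is the one known for laws with $m$ atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here the laws need be neither discrete nor smooth.

\medskip\noindent\textbf{Proof} (i) Let $\Delta=\max_{i\le k}|\E Y^i-\E V^i|$. Let $u$ be a real $C^k$ function whose derivatives of orders $1,\dots,k$ are bounded. Then $\int u\,d\delta=-\int u'(F_Y-F_V)$. Apply (\ref{newton}) to $u'$ at the $q\le k-1$ crossings of $F_Y-F_V$. The function $N_q(F_Y-F_V)$ has constant sign. Each $\int N_j(F_Y-F_V)$, $j\le q$, is a combination of the first $k$ moment differences with bounded coefficients. Therefore
$$
\Big|\int u\,d\delta\Big|\le C\Delta\max_{1\le j\le k}\|u^{(j)}\|_\infty .
$$
Taking for $u$ the convolution of a $1$-Lipschitz function with $\psi_h$, we get $W_1\le2h+C\Delta h^{1-k}$ for $h\le1$. Taking $u(x)=\cos tx$ and $\sin tx$, we get
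$$
\|f-g\|_2^2\le4L^2\Omega^{-2s}+C\Delta^2\Omega^{2k+1},\qquad\Omega\ge1 .
$$
Choose $h=n^{-1/(2k)}$ and $\Omega=n^{1/(2s+2k+1)}$. Either separation condition then makes $\sqrt n\Delta$ as large as we wish, provided its constant is large.

The vector $J_n$ lies in the range of $\w\Sigma_n$, so $T_n(K)\ge|J_n|^2/{\rm tr}\,\w\Sigma_n$. By (A3), $\E\,{\rm tr}\,\w\Sigma_n$ and $\E|J_n-\E J_n|^2$ are bounded, while $|\E J_n|\ge\sqrt n\Delta$. Markov's inequality gives the claim. For the data driven statistic we argue in the same way, using $T_n(S_n)\ge T_n(K)-K\log n$.

(ii) In the proof of Lemma \ref{llow}, replace $f_0$ by a wide Gaussian density, so that (A3) holds for small $h$. Since $p_Z$ is Gaussian,
$$
\sup_{|y|\le1}\int\frac{p_Z^{(k)}(x-y)^2}{f_0*p_Z(x)}\,dx<\infty .
$$
The left side of (\ref{chi}) is thus at most $C\varepsilon^2h^{2k}$ for small $h$ and $\varepsilon\le1/2$. This gives the $L^2$ bound as before. For $W_1$, take $\varepsilon=1/2$ and $h=\eta n^{-1/(2k)}$. The Fourier transform of $f-g$ at $\pi/h$ has modulus $|\w\psi(\pi)|\ge\int\psi(x)\sin(\pi x)\,dx>0$. Since $|\w\delta(t)|\le|t|W_1$, we get $W_1\ge ch$.

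(iii) Let $\mu_0$ and $\mu_1$ give mass $2^{1-k}\binom ki$ to the point $ih$, for even and odd $i$ respectively. Their moments agree up to order $k-1\ge K$. Let $w_1,\dots,w_{2K}$ be the moments of the law in the statement. Requiring $\nu*\mu_0$ to have these moments is a triangular system for the moments of $\nu$. As $h\to0$ its solution tends to $(w_i)$, whose Hankel matrix is positive definite. For small $h$, the solution is therefore the moment sequence of a probability law $\nu$.

Let $\phi\in\cS$ be a centered Gaussian density, and put $f=\phi*\mu_0$ and $g=\phi*\mu_1$. The ratio $(f-g)/\phi$ is a nonzero polynomial of degree $k$ in $e^{cx}$, so there are at most $k$ crossings. Keep $Y\sim f$ and the law of $Z$ fixed, with $V$ independent of $Y$. Compare the null hypothesis $V\sim f$, $W\sim\nu*\mu_1$ with the alternative $V\sim g$, $W\sim\nu*\mu_0$. In both cases $W$ has the moments $w_1,\dots,w_K$, and $U$ has the law $\phi*\mu_0*\mu_1*\nu$.
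\cqfd

\section{Illustration}

Pommeret (2011) simulated seven alternatives. Three compare $\chi^2_2$ with $\chi^2_3$ under Gaussian noises. The other four compare the binomial law ${\cal B}(10,0.5)$ with ${\cal B}(10,0.4)$, ${\cal B}(10,0.6)$, ${\cal B}(9,0.5)$ and ${\cal B}(11,0.5)$ under Poisson noises. All seven pairs are stochastically ordered. Theorem \ref{tmom} thus applies with $k=1$, and gives the rate $n^{-1/2}$ in $W_1$. The distance $W_1$ equals $1$ for the first five alternatives and $1/2$ for the last two, for which he reported lower power than for the other binomial alternatives.

Alternatives with more crossings are harder. For Gaussian noises and $s=2$, Theorem \ref{tsuper} gives the following minimax rates in $L^2$.
\begin{center}
\begin{tabular}{ccccc}\hline
Number of crossings & $1$ & $2$ & $3$ & more than $\log n$\\ \hline
Rate & $n^{-2/7}$ & $n^{-2/9}$ & $n^{-2/11}$ & $1/\log n$\\ \hline
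\end{tabular}
\end{center}
By Theorem \ref{tfixed}, the first rate remains valid for infinitely many crossings, provided they are at least a fixed distance apart.

\section{Discussion}

Under supersmooth noises, the difficulty of comparing two samples is governed by the size of the clusters of crossings. When the total number of crossings is bounded, a polynomial rate is available under every noise. Under (A3), this number also says how many moments of the noises must be known.

Several points remain open. Theorem \ref{tord} does not give the exact order for an integer $k$ in $[\beta-1/2,\beta)$, when there is one, nor for $k<n^\theta$ with $k=n^{\theta-o(1)}$. The tests used in its last two cases are not adaptive. We have not optimized the constant $A$, and the threshold in (\ref{test}) is conservative. We have made no numerical study. Finally, Theorem \ref{tineq} can be applied to one-dimensional projections of multivariate data, as suggested by the projection approach in Pommeret (2011), but we do not know the right intrinsic notion of crossing in higher dimension.

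\end{document}
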